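# Batch Reinforcement Learning Is as Hard as Certifying the Bellman Equation, for Every Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior over value functions helps in batch reinforcement learning only if the data can single out the right function. The direct way to do so is to certify that a candidate has small Bellman error. This is obstructed by the double-sampling problem, and many methods have been designed to avoid it. This paper shows that, under realizability and concentrability alone, it cannot be avoided. Fix any σ-compact family of laws for the transition noise, and let the rest of the dynamics be arbitrary. We prove that batch learning has polynomial sample complexity if and only if the Bellman equation can be certified from polynomially many single transitions. Whenever any method succeeds, so does a Bayesian posterior over value functions, which comes with a PAC-Bayesian bound valid for every prior. As consequences, a finite noise family is tractable exactly when it is linearly independent, and Gaussian noise of known variance is tractable exactly when its dimension is at most logarithmic in the other parameters.

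## 1 Introduction

Prior knowledge in reinforcement learning (RL) is often easier to state for value functions than for dynamics. A value function does not determine the law of the data, however, so Bayes' rule does not apply to such a prior directly. PAC-Bayesian bounds (McAllester, 1999) offer an alternative that remains valid when the prior is wrong.

Fard, Pineau and Szepesvári (2011) gave the first such bound for value function approximation. It certifies a posterior through its squared temporal differences, corrected by the conditional variance of the one-step target. That variance must be known, or estimated by means such as drawing two successors of the same state (Baird, 1995). Without such information the Bellman error is in general not learnable (Sutton and Barto, 2018, Section 11.6).

Later work has looked for ways around this obstacle. One can assume that the function class is closed under Bellman updates (Antos et al., 2008; Chen and Jiang, 2019). One can also compare candidates in pairs, under strong coverage, conditioning or coercivity assumptions (Xie and Jiang, 2021; Liu et al., 2025; van der Laan et al., 2026). The two basic assumptions are weaker: the class contains the true value function (*realizability*), and the data cover all policies (*concentrability*). These suffice in deterministic systems. Foster et al. (2022) proved that they do not suffice when transitions are arbitrary. Most domains lie between these extremes, with complicated dynamics but noise of a familiar kind.

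This paper determines for which kinds of noise the two basic assumptions suffice. Learning looks easier than certifying, because the learner is promised that one candidate is correct. We show that this promise gives no superpolynomial advantage in deciding which noise models are tractable. A single Hellinger modulus of the noise family controls both problems. When it is small, it yields a likelihood for value functions and a PAC-Bayesian bound with no variance correction. When it is large, any example that fools a certifier can be amplified into a decision problem that fools every learner.

## 2 Background and Notation

A *noise model* is a set $\mathcal K$ of probability distributions on a standard Borel space $\mathcal Y$. We write $Kf=\int f\,dK$. We assume that $\mathcal K$ is σ-compact in total variation. This covers all countable families and the usual parametric families of densities. The lower bounds do not use this assumption.

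A *$\mathcal K$-system* is a Markov decision process with finitely many actions and states in $\mathcal U\times\mathcal Y$, where $\mathcal U$ is any standard Borel space. Taking action $a$ in state $x$ leads to

$$X'=(u(x,a),Y),\qquad Y\sim K_{x,a}\in\mathcal K .$$

The maps $u$ and $(x,a)\mapsto K_{x,a}$ are measurable, unknown and otherwise arbitrary. For example, $\mathcal K=\{\mathcal N(z,I_d):z\in\mathbb R^d\}$ gives nonlinear systems in which $d$ coordinates receive Gaussian noise.

The discount factor is $\gamma$, and $H=1/(1-\gamma)$. The reward $r(x,a)\in[0,1-\gamma]$ is deterministic and unknown, so values lie in $[0,1]$. For an initial distribution $\rho$, let $J(\pi)$ be the expected return of policy $\pi$, and let $\rho^\pi$ be its normalized discounted state–action occupancy.

Let $\mathcal F$ be a countable class of measurable functions $Q(x,a)\in[0,1]$. For control put $V_Q(x)=\max_aQ(x,a)$. For evaluation of a fixed policy $\pi$ put $V_Q(x)=\sum_a\pi(a|x)Q(x,a)$. In both cases define

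$$f^Q_{x,a}(y)=r(x,a)+\gamma V_Q(u(x,a),y)-Q(x,a),\qquad \Delta_Q(x,a)=K_{x,a}f^Q_{x,a}.$$

A transition reveals $r(x,a)$ and $u(x,a)$, and hence the whole function $f^Q_{x,a}:\mathcal Y\to[-1,1]$. It does not reveal the *Bellman residual* $\Delta_Q(x,a)$. We write $Q^\circ$ for the target function, $Q^*$ or $Q^\pi$, whose residual is zero.

A *batch sample* consists of $n$ independent transitions with $(x,a)\sim\nu$. We write $\|\Delta\|_\nu=\int|\Delta|\,d\nu$. Realizability means $Q^\circ\in\mathcal F$. Concentrability means $\rho^\pi\le C\nu$ for all policies $\pi$.

Finally, $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ is the squared Hellinger distance. It is convex, is subadditive over products, and satisfies $\mathsf h^2\le\|P-P'\|_1\le2\mathsf h$. For a distribution $\mu$ on $\mathcal F$, we write $\mu G=\int G(Q)\,d\mu(Q)$.

## 3 A general PAC-Bayes bound

In a large state space no state is seen twice, so the data show only mixtures of noise laws. The following definition measures how well a mixture can hide a residual.

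**Definition 1.** *Let $0<\alpha\le1$. An $\alpha$-decoy consists of a measurable $f:\mathcal Y\to[-1,1]$ and two finitely supported distributions $p_0,p_1$ on $\mathcal K$ such that*

$$Kf=0\ \text{ on the support of }p_0,\qquad \int|Kf|\,dp_1(K)\ge\alpha .$$

*Put $P_i=\int K\,dp_i(K)$. The decoy number $N(\alpha)\in[0,\infty]$ is the supremum of $1/\mathsf h^2(P_0,P_1)$ over all $\alpha$-decoys, and is zero if there are none.*

A finite decoy number gives a substitute for the missing likelihood.

**Lemma 2.** *Let $\max\{N(\alpha),1/\alpha\}\le N<\infty$. To each measurable $f:\mathcal Y\to[-1,1]$ one can measurably assign a function $\ell_f:\mathcal Y\to[1/(4N^2),4N^2]$ such that, for every $K\in\mathcal K$,*

$$K\ell_f\le\exp\left(\frac{2-|Kf|/\alpha}{N}\right),\tag{1}$$

$$K(1/\ell_f)\le1\quad\text{if }Kf=0.\tag{2}$$

The proof, in the appendix, adapts the tests between convex sets of Le Cam (1973) and Birgé (1984).

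Consider transitions from pairs $(X_t,A_t)$, possibly chosen adaptively, whose noise $Y_t$ has conditional law $K_{X_t,A_t}$. Write $f_t^Q=f^Q_{X_t,A_t}$. For a prior $\mu_0$ on $\mathcal F$ and $0<\delta<1$, define

$$L_n(Q)=-\sum_{t=1}^n\log\ell_{f^Q_t}(Y_t),\qquad U_n(\mu)=2\alpha+\frac{\alpha N}{n}\left(\mu L_n+\mathrm{KL}(\mu,\mu_0)+\log\frac1\delta\right).$$

The minimizer of $U_n$ is the Bayesian posterior $\hat\mu\propto e^{-L_n}\mu_0$.

**Theorem 3.** *With $\alpha,N$ as in Lemma 2, each of the following holds with probability at least $1-\delta$, in every $\mathcal K$-system and for every prior.*

1. *For all $\mu$, $\ \mu\big[\frac1n\sum_t|\Delta_Q(X_t,A_t)|\big]\le U_n(\mu)$.*
2. *For a batch sample and all $\mu$, $\ \mu\|\Delta_Q\|_\nu\le2U_n(\mu)$.*
3. *$L_n(Q^\circ)\le\log(1/\delta)$.*

*Proof.* We use the standard change-of-measure argument (see Zhang, 2006). By (1) and successive conditioning,

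$$Z(Q)=\exp\left(-L_n(Q)+\frac1N\sum_t\left(\frac{|\Delta_Q(X_t,A_t)|}{\alpha}-2\right)\right)$$

has expectation at most one. Hence $\mu_0Z\le1/\delta$ with probability at least $1-\delta$. The inequality $\mu\log Z\le\mathrm{KL}(\mu,\mu_0)+\log\mu_0Z$ gives the first claim.

For the second claim, use $\alpha N\ge1$ and $e^{-s}\le1-s/2$ on $[0,1]$. Averaging (1) over $\nu$ gives

$$\mathbb E\,\ell_{f_t^Q}(Y_t)\le\exp\left(\frac2N-\frac{\|\Delta_Q\|_\nu}{2\alpha N}\right),$$

and the same argument applies. The third claim follows from Markov's inequality, since (2) gives $\mathbb Ee^{L_n(Q^\circ)}\le1$. □

The first two claims do not need realizability. A misleading prior can make the bound large, but cannot make it false.

## 4 Application to RL

We first turn Theorem 3 into a learning guarantee. Let $\pi_Q$ be greedy for $Q$.

**Theorem 4.** *Assume concentrability and $\mu_0(Q^\circ)>0$. Let $0<\varepsilon\le1$ and $\alpha=\varepsilon/(6CH)$, and suppose that $N=\max\{N(\alpha),1/\alpha\}$ is finite. If the batch sample has size*

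$$n\ge N\log\frac1{\mu_0(Q^\circ)\,\delta^2},$$

*then the following holds with probability at least $1-2\delta$. For control, $J(\pi^*)-\hat\mu J(\pi_Q)\le\varepsilon$. For evaluation, $|J(\pi)-\hat\mu\,\mathbb E_\rho V_Q|\le\varepsilon$.*

*Proof.* Compare $\hat\mu$ with the point mass at $Q^\circ$. Theorem 3 gives $U_n(\hat\mu)\le3\alpha$, and therefore $\hat\mu\|\Delta_Q\|_\nu\le6\alpha$. For every policy $\pi'$, telescoping as in Xie and Jiang (2020) gives

$$J(\pi')-\mathbb E_\rho V_Q=H\,\mathbb E_{\rho^{\pi'}}\big[\Delta_Q(X,A)+Q(X,A)-V_Q(X)\big].$$

For control, $Q-V_Q\le0$, with equality under $\pi_Q$. The densities of $\rho^{\pi^*}$ and $\rho^{\pi_Q}$ with respect to $\nu$ lie in $[0,C]$, so

$$J(\pi^*)-J(\pi_Q)\le CH\|\Delta_Q\|_\nu.\tag{3}$$

For evaluation, $Q-V_Q$ has mean zero under $\rho^\pi$, so the same bound holds for $|J(\pi)-\mathbb E_\rho V_Q|$. Integrate over $\hat\mu$. □

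### 4.1 Certification is necessary

Let $n_{\mathcal K}(H,C,\varepsilon)$ be the worst-case number of batch transitions needed to find an $\varepsilon$-optimal policy with probability $2/3$. The worst case is over $\mathcal K$-systems and data distributions with concentrability $C$, and over realizable classes of just two functions. The learner may know $\mathcal K,\gamma,\rho,\nu$ and $\mathcal F$. The next theorem is the main technical result.

**Theorem 5.** *Let $\mathcal K$ be any noise model, and suppose that $N(\alpha)>4/\alpha$. For $H\ge8$, $C\ge80/\alpha$ and $\varepsilon\le1/50$,*

$$n_{\mathcal K}(H,C,\varepsilon)\ \ge\ \frac1{112}\min\left\{N(\alpha),\ e^{\alpha^2H/4096}\right\}.$$

*The bound holds with two actions, with $Q^\pi\in\mathcal F$ for every policy, and with $\nu$ given by the initial distribution and a uniformly random action. It also holds for policy evaluation.*

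The proof is in the appendix. The state carries two numbers $v_0$ and $v_1$, which are the values predicted by the two candidates. They take turns making small random moves in the direction of the decoy's function $f$. The correct prediction is moved by noise from $p_0$, so it is a martingale. The wrong prediction is moved by noise from $p_1$, which looks almost the same in the data.

The system, however, passes only through states at which the wrong prediction drifts toward the correct one. The two predictions start far apart, and they agree by the time any reward is paid. Rewards therefore give almost no evidence about which was correct.

Say that $\mathcal K$ can be *certified at accuracy $\alpha$* with $n$ samples if there is a test with the following property. Given any $Q$ and a batch sample of size $n$ from any $\mathcal K$-system, it accepts if $\Delta_Q\equiv0$ and rejects if $\|\Delta_Q\|_\nu>\alpha$, each with probability at least $2/3$.

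**Theorem 6.** *For every noise model $\mathcal K$, the following are equivalent.*

- *(a) $N(\alpha)$ is bounded by a polynomial in $1/\alpha$.*
- *(b) $\mathcal K$ can be certified at accuracy $\alpha$ with $\mathrm{poly}(1/\alpha)$ samples.*
- *(c) $n_{\mathcal K}(H,C,\varepsilon)$ is bounded by a polynomial in $H$, $C$ and $1/\varepsilon$.*
- *(d) For every countable class and prior, under concentrability, the posterior $\hat\mu$ yields an $\varepsilon$-optimal policy with probability $2/3$ from $\mathrm{poly}(H,C,1/\varepsilon)\log(2/\mu_0(Q^*))$ samples.*

*The same equivalence holds with evaluation in place of control.*

*Proof.* Theorem 4 gives (a)⇒(d), and a uniform prior gives (d)⇒(c).

For (a)⇒(b), apply Theorem 3 to $\mathcal F=\{Q\}$ with $\delta=1/3$ and $n\ge2N\log3$. Accept when $L_n(Q)\le\log3$. This certifies at accuracy $6\alpha$.

For (b)⇒(c), test both candidates at accuracy $\varepsilon/(CH)$, taking a majority over a constant number of repetitions. Return an accepted candidate and use (3).

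For (c)⇒(a), apply Theorem 5 with $H=C=1/\varepsilon=\alpha^{-3}$ and $\alpha$ small. Either $N(\alpha)\le4/\alpha$, or $\min\{N(\alpha),e^{1/(4096\alpha)}\}$ is bounded by a fixed polynomial in $1/\alpha$. For small $\alpha$ the exponential exceeds that polynomial, so the bound applies to $N(\alpha)$. Since $N$ is nonincreasing, (a) follows. □

### 4.2 Value error along a single trajectory

Theorem 3 also bounds the value error on the visited states, with no variance term and no mixing constant.

**Corollary 7.** *For one trajectory of $\pi$, with probability at least $1-2\delta$, for all $\mu$,*

$$\mu\left[\frac1n\sum_{t=1}^n|Q-Q^\pi|(X_t,A_t)\right]\le H\left\{U_n(\mu)+\frac1n+\sqrt{\frac{\mathrm{KL}(\mu,\mu_0)+\log(2n/\delta)}{2n-1}}\right\}.$$

*Proof.* Let $e_t=|Q-Q^\pi|(X_t,A_t)$, and let $\mathbb E_t$ condition on the history through $A_t$. Then $e_t\le|\Delta_Q(X_t,A_t)|+\gamma\mathbb E_te_{t+1}$. Averaging gives

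$$\frac{1-\gamma}n\sum_te_t\le\frac1n\sum_t|\Delta_Q(X_t,A_t)|+\frac1n+\gamma R(Q),\qquad R(Q)=\frac1n\sum_t(\mathbb E_te_{t+1}-e_{t+1}).$$

By the Azuma–Hoeffding inequality, $\mathbb P(R(Q)>s)\le e^{-cs^2}$ with $c=2n$. For any bounded functional with these tails and $c>1$, Theorem 1 of Fard et al. (2011) gives $\mu R\le\sqrt{(\mathrm{KL}(\mu,\mu_0)+\log(c/\delta))/(c-1)}$ for all $\mu$, with probability $1-\delta$. Combine this with Theorem 3. □

## 5 Case Studies

Theorem 6 reduces a question about sequential decisions to a question about mixtures. We now answer the latter in two settings.

### 5.1 Case Study: Finitely Many Noise Laws

**Corollary 8.** *If $\mathcal K$ is finite and linearly independent, then $N(\alpha)=O(\alpha^{-2})$, and $O\big((CH/\varepsilon)^2\log(2/\mu_0(Q^*))\big)$ samples suffice. If $\mathcal K$ contains a finite linearly dependent set, then $e^{\Omega(H)}$ samples are necessary, already for constant $C$ and $\varepsilon$. The constants depend only on $\mathcal K$.*

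*Proof.* In the independent case, choose bounded functions $e_j$ with $K_ie_j=\mathbf 1\{i=j\}$. Then $g=\sum_j|K_jf|\,e_j$ satisfies $Kg=|Kf|$ on $\mathcal K$, and $|g|\le B=\sum_j\|e_j\|_\infty$. Every $\alpha$-decoy has

$$\alpha\le P_1g-P_0g\le2B\,\mathsf h(P_0,P_1).$$

Apply Theorem 4.

In the dependent case, take a minimal relation $\sum_jc_jK_j=0$. It has at least three terms, and $\sum_jc_j=0$. We may assume that at least two coefficients are positive. Normalize the positive and negative parts to obtain $p_1$ and $p_0$, so that $P_0=P_1$.

Fix $K_1$ in the support of $p_1$. By minimality, $K_1$ together with the support of $p_0$ is linearly independent. Some $f$ with $|f|\le1$ therefore has $K_1f\ne0$ and $Kf=0$ on the support of $p_0$. Thus $N(\alpha)=\infty$ for some $\alpha>0$, and Theorem 5 applies. □

Suppose, for example, that the only randomness in each step is one coin toss. If the bias is known to take one of two values, batch RL is tractable. If it can take three values, it is exponentially hard. For the biases $1/2$ and $1/2\pm\eta$, the choice $f=\pm1$ gives $N(2\eta)=\infty$, and the lower bound is of order $e^{\eta^2H/1024}$.

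### 5.2 Case Study: Gaussian Noise

Additive Gaussian noise is the standard model in continuous control. It has been exploited when the drift belongs to a known learnable class (Ren et al., 2022). Here the drift is arbitrary. Let $\mathcal G_d=\{\mathcal N(z,I_d):z\in\mathbb R^d\}$.

**Proposition 9.** *For $\mathcal G_d$, with $L=\log(4/\alpha^2)$ and a universal constant $c$,*

$$N(\alpha)\le\exp\left(c\,(L+d^{1/3}L^{2/3})\right).\tag{4}$$

*Moreover, for $b\ge8$, an integer $k\ge1$ and $d\ge k\lceil e^{b^2/2}\rceil$,*

$$N(3^{-k})\ge b^{k/2}/2.\tag{5}$$

The proof is in the appendix. By (4) and Theorem 4, the sample complexity is subexponential in the dimension, whatever the size of the domain or the regularity of the value functions. The two bounds together locate the exact boundary of polynomial learning.

**Corollary 10.** *Let $d=d(t)$. As $t\to\infty$, $n_{\mathcal G_d}(t,t,1/t)$ is polynomially bounded in $t$ if and only if $d(t)=O(\log t)$.*

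*Proof.* Sufficiency follows from (4) and Theorem 4. Suppose that $d(t)/\log t$ is unbounded. Fix $b>9$ and put $k=\lfloor\frac13\log_3t\rfloor$. Then (5) applies along an unbounded sequence of $t$. Theorem 5 with $\alpha=3^{-k}\ge t^{-1/3}$ gives a lower bound of order $t^{(\log_3b)/6}$ along this sequence, and $b$ is arbitrary. □

The variance matters even in one dimension. Suppose that it may be either $1$ or $1+\eta$, depending on the state, where $0<\eta\le1$. The law $\mathcal N(0,1+\eta)$ is the mixture of $\mathcal N(z,1)$ over $z\sim\mathcal N(0,\eta)$. For $f=\operatorname{sign}$, the mixture's average of $|Kf|$ is $\frac2\pi\arctan\sqrt\eta\ge\sqrt\eta/2$. Finite approximations of this mixture give $N(\sqrt\eta/3)=\infty$. Batch RL is then exponentially hard in $\eta H$.

## 6 Discussion

The bound of Fard et al. (2011) needs enough information about the noise to recognize a correct value function. Theorem 6 shows that every polynomial method based only on realizability, concentrability and a noise model needs such information too. The methods mentioned in the introduction escape this conclusion through their additional assumptions on the class or the data.

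The closest lower bounds are those of Foster et al. (2022). We borrow their device of a hidden subset of states that behaves differently from the average. Jia et al. (2024) describe the hardness of evaluation through the coverage of an aggregated model, and our comparison of apparent and actual dynamics is in the same spirit. Those constructions choose their transition laws, which lets Foster et al. obtain hardness even at a constant horizon. Theorem 5 uses a long horizon, but works with whatever laws are given.

The equivalence is polynomial. The upper and lower bounds evaluate $N$ at different accuracies, and do not determine exact exponents. The lower bound uses independent transitions and a noise-free part of the state, and makes no claim about samples of whole trajectories. The results are also statistical: we do not give an efficient way to compute the likelihood of Lemma 2 in general. Narrowing the gap between (4) and (5) for $d\gg L$ remains open.

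## References

A. Antos, Cs. Szepesvári, and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 71(1):89–129, 2008.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. In *ICML*, 1995.

L. Birgé. Sur un théorème de minimax et son application aux tests. *Probability and Mathematical Statistics*, 3:259–282, 1984.

J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. In *ICML*, 2019.

J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *JASA*, 89:1314–1328, 1994.

K. Fan. Minimax theorems. *PNAS*, 39:42–47, 1953.

M. M. Fard, J. Pineau, and Cs. Szepesvári. PAC-Bayesian policy evaluation for reinforcement learning. In *UAI*, 2011.

D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. In *COLT*, 2022.

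Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. In *COLT*, 2024.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1:38–53, 1973.

J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: Splitting a single data point. *JASA*, 2025.

P. Liu, L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, and N. Jiang. Model selection for off-policy evaluation: New algorithms and experimental protocol. In *NeurIPS*, 2025.

D. A. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37(3):355–363, 1999.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

T. Ren, T. Zhang, Cs. Szepesvári, and B. Dai. A free lunch from the noise: Provable and practical exploration for representation learning. In *UAI*, 2022.

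R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*. Second edition, MIT Press, 2018.

L. van der Laan, V. Syrgkanis, and N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.

T. Xie and N. Jiang. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. In *UAI*, 2020.

T. Xie and N. Jiang. Batch value-function approximation with only realizability. In *ICML*, 2021.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34:2180–2210, 2006.

## 7 Appendix

### 7.1 Proof of Lemma 2

Since $\mathcal K$ is separable in total variation, some probability measure $\lambda$ dominates it. We give bounded subsets of $L^\infty(\lambda)$ the weak\* topology, which agrees on them with the weak topology of $L^2(\lambda)$.

Fix $f$ and let $\mathcal K_f=\{K\in\mathcal K:Kf=0\}$. If this set is empty, take $\ell_f=1/e$. Otherwise, for $1/(2N)\le\psi\le2N$ and finitely supported distributions $p_0$ on $\mathcal K_f$ and $p_1$ on $\mathcal K$, put

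$$F(\psi;p_0,p_1)=P_0\psi+P_1(1/\psi)+\frac{m}{\alpha N},\qquad m=\int|Kf|\,dp_1(K).$$

If $m\ge\alpha$, replacing $p_1$ by $(\alpha/m)p_1+(1-\alpha/m)p_0$ gives an $\alpha$-decoy. Convexity then gives $1/N\le(\alpha/m)\,\mathsf h^2(P_0,P_1)$. In all cases, therefore,

$$\frac{m}{\alpha N}\le\mathsf h^2(P_0,P_1)+\frac1N.$$

Take $\psi=\sqrt{dP_1/dP_0}$, clipped to $[1/(2N),2N]$. Checking the clipped and unclipped cases gives

$$\psi\,dP_0+\frac{dP_1}{\psi}\le2\sqrt{dP_0\,dP_1}+\frac{dP_0+dP_1}{2N}.$$

The right side integrates to $2-\mathsf h^2(P_0,P_1)+1/N$. Hence $\min_\psi F\le2+2/N$ for every pair $(p_0,p_1)$.

The functions $\psi$ form a compact convex set. The function $F$ is affine in $(p_0,p_1)$. It is convex and $L^2$-continuous in $\psi$, and thus weakly lower semicontinuous. Under these conditions the minimax theorem (Fan, 1953) gives $\min\sup F=\sup\min F$. So one $\psi$ satisfies, with $s=\sup_{K\in\mathcal K_f}K\psi$,

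$$s+K(1/\psi)\le2+\frac{2-|Kf|/\alpha}{N}\qquad\text{for all }K\in\mathcal K.$$

Set $\ell_f=s/\psi$. Then (2) is immediate. Inequality (1) follows from $K\ell_f\le\frac14(s+K(1/\psi))^2$ and $(1+x/2)^2\le e^x$ for $x\ge-2$.

It remains to make the choice measurable. The pairs $(f,\ell)$ with the stated ranges form a compact metrizable space, in which (1) is a closed condition. The triples $(f,\ell,K)$ with $Kf=0$ and $K(1/\ell)>1$ form the intersection of a closed set and an open set in a σ-compact metrizable space. Their projection is therefore σ-compact.

The pairs satisfying (1) and (2) thus form a Borel set with nonempty compact sections. Every such set has a Borel selection (Kechris, 1995, Theorem 18.18). Taking the upper limit of conditional averages over a generating sequence of refining finite partitions of $\mathcal Y$ gives a version jointly measurable in $(f,y)$. □

### 7.2 Proof of Theorem 5

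**Preparing the decoy.** Fix a finite $M$ with $4/\alpha<M<N(\alpha)$, and an $\alpha$-decoy with $\mathsf h^2(P_0,P_1)<1/M$. The triangle inequality gives

$$\sqrt{P_0|f|}\ge\sqrt{P_1|f|}-\mathsf h(P_0,P_1)\ge\sqrt\alpha/2 .$$

So some $K^\circ$ in the support of $p_0$ has $K^\circ|f|\ge\alpha/4$. Since $K^\circ f=0$, the event $E=\{f>0\}$ has probability

$$q=K^\circ(E)\in[\alpha/8,\,1-\alpha/8].$$

Keep $K^\circ$ and $E$ fixed. Changing the sign of $f$ if necessary, assume $\int(Kf)_+\,dp_1\ge\alpha/2$. Then $G=\{K:Kf\ge\alpha/4\}$ has $p_1(G)>\alpha/4$. Perturb the weights of $p_0$ and $p_1$ to rational numbers, preserving this inequality and $\mathsf h^2(P_0,P_1)<1/M$. With $k=\lceil4/\alpha\rceil$, we can write

$$p_1=\frac1k\,p^++\left(1-\frac1k\right)p^-,\qquad p^+=p_1(\cdot\mid G),\tag{6}$$

for a distribution $p^-$. Finally, put

$$\eta=\alpha/32,\qquad m=\lfloor H/8\rfloor,\qquad D=3m+1.$$

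Then $m\ge H/16$ and $\gamma^D\ge1-D/H\ge1/2$.

**The predictions.** Each state has a stage, which increases by one at each step until it reaches $D+1$. After stage 0, a state also determines a pair $v_0\le v_1$. Formally, its $\mathcal U$-part stores the previous pair, and the current pair is computed from that and the $\mathcal Y$-part. The rules below specify the update when the system leaves stage $t$ with noise $y$.

- At $t=0$, action 0 sets the pair to $(\frac12,\frac12)$ and action 1 sets it to $(\frac13,\frac23)$. Actions have no effect at any other stage.
- For $1\le t\le2m$, only $v_{t\bmod2}$ moves, by the corresponding rule

$$v_0\leftarrow v_0+\eta f(y)\,\frac{v_0(v_1-v_0)}{v_1},\qquad v_1\leftarrow v_1-\eta f(y)\,\frac{(1-v_1)(v_1-v_0)}{1-v_0}.$$

- For $2m<t\le3m$, both numbers are updated by

$$v\leftarrow\min\{v/q,\,1\}\ \text{ if }y\in E,\qquad v\leftarrow\max\{(v-q)/(1-q),\,0\}\ \text{ otherwise}.$$

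- From stage $D$ onward the pair is constant.

We call the second group *steering* steps and the third group *rounding* steps. Steering preserves $0<v_0\le v_1<1$. Outside the steering stages the noise law is $K^\circ$. Rounding therefore preserves the order and the means of the two numbers.

**The two worlds.** Choose a large integer $S$ such that $Sp_0$, $Sp^+$ and $(k-1)Sp^-$ have integer weights. Each steering stage has $kS$ *slots*, of which the first $S$ are *favored*. In world $i\in\{0,1\}$, assign a noise law to every slot as follows.

- If the stage moves $v_i$, use the exact proportions $p_0$, both among favored slots and among the others.
- If the stage moves $v_{1-i}$, use the proportions $p^+$ among favored slots and $p^-$ among the others.

A permutation $\sigma_t$ of $\{1,\dots,kS\}$ maps the slots of stage $t$ to *labels*. A state at stage 0 holds seeds $s_1,\dots,s_{2m}\in\{1,\dots,S\}$. On entering steering stage $t$, the system deletes $s_t$ and stores the label $\sigma_t(s_t)$. Labels are discarded on leaving their stage. At a state with label $z$, the noise law is that of slot $\sigma_t^{-1}(z)$.

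The reward in world $i$ is zero before stage $D$ and $(1-\gamma)v_i$ from then on. For every choice of permutations, this is a $\mathcal K$-system.

**Realizability.** In world $i$, the number $v_i$ keeps its mean from every state after stage 0. Indeed, a steering step either leaves it unchanged or uses a law with $Kf=0$. Hence every policy has the action-value function

$$Q_i=\gamma^{\max\{D-t,\,0\}}\,v_i\quad\text{at stage }t,$$

where at stage 0 we use the pair set by the action. The class $\mathcal F=\{Q_0,Q_1\}$ does not depend on the permutations.

**The data and concentrability.** Define a Markov kernel $T$ on states with their labels removed. Choose a world uniformly, and attach a uniform label if the stage has one. Run that world with uniform actions for $\tau$ steps, where $\mathbb P(\tau=j)=(1-\gamma)\gamma^j$ for $j\ge0$. Then remove the label. Call this operation a *run*. Its law does not depend on the permutations.

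Let $\kappa$ be the law of a stage-0 state with independent uniform seeds, and put

$$\bar\nu=\sum_{j\ge0}2^{-j-1}\kappa T^j .$$

The initial distribution $\rho$ is $\bar\nu$ with an independent uniform label. The data distribution $\nu$ is $\rho$ with a uniform action. Both are the same in all instances.

Consider the uniform policy in either world, started from $\rho$. Its occupancy without labels is at most $2\bar\nu T\le4\bar\nu$. Unused seeds are uniform and independent of the rest of the state, given its stage. So, given the elapsed time and the rest of the state, the label is uniform on either $kS$ or $S$ values. Restoring labels thus costs a factor of at most $k$.

An arbitrary policy costs a further factor of 2 for the stage-0 action and 2 for the current action. Hence

$$\rho^\pi\le16k\,\nu\le(80/\alpha)\,\nu .$$

**The predictions coalesce.** During steering, consider the potential

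$$\Phi=\frac{v_1-v_0}{v_0(1-v_1)}.$$

Initially $\Phi\le3$, and always $v_1-v_0\le\Phi/4$. Put $w=(v_1-v_0)/v_1$ when $v_0$ moves, and $w=(v_1-v_0)/(1-v_0)$ when $v_1$ moves. In both cases $w\in[0,1]$, and the step multiplies $\Phi$ by

$$\frac{1-\eta f(y)(1-w)}{1+\eta f(y)w}=1-\frac{\eta f(y)}{1+\eta f(y)w}\le1-\eta f(y)+2\eta^2.\tag{7}$$

A draw from $\kappa T^j$ is the endpoint of $j$ consecutive runs. Condition on their worlds and lengths, with total length at least $D$. Group the steering steps into $m$ consecutive pairs. At most $j$ pairs contain the first step of a run. By (7), each such pair multiplies $\Phi$ by at most $e^{4\eta}$.

Every other pair lies within one run and uses two fresh, uniform favored slots. One of its steps has conditional mean $\mathbb Ef(Y)=0$, and the other has $\mathbb Ef(Y)\ge\alpha/4$. It therefore multiplies $\mathbb E\Phi$ by at most

$$\exp(-\eta\alpha/4+4\eta^2)=e^{-\alpha^2/256}.$$

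Since $e^{4\eta+\alpha^2/256}\le6/5$, at the end of steering we have

$$\mathbb E(v_1-v_0)\le\tfrac34\,(6/5)^j\,e^{-\alpha^2m/256}.$$

Rounding preserves this expectation. In each rounding step, at most one of the two outcomes leaves a given number in $(0,1)$, and the values 0 and 1 are absorbing. So each number ends outside $\{0,1\}$ with probability at most $(1-\alpha/8)^m$. If both end in $\{0,1\}$ and differ, their difference is one. Using $\sum_j2^{-j-1}(6/5)^j=5/4$, we obtain

$$\zeta:=\nu(\text{stage}\ge D,\ v_0\ne v_1)\le3e^{-\alpha^2m/256}\le3e^{-\alpha^2H/4096}.\tag{8}$$

**The worlds are indistinguishable.** Draw the permutations independently and uniformly. Each observed transition uses at most two slot–label pairs: one to find the current slot, and one to produce the next label.

In an idealized experiment, answer each of these lookups independently and uniformly. The probability that two of the at most $2n$ pairs share a slot or a label is then at most $4n^2/S$. Every configuration without such a collision is at least as probable under random permutations as in the idealized experiment. So the two experiments are within $4n^2/S$ in total variation.

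In the idealized experiment for world $i$, transitions are independent with a common law $W_i$. By (6), at each steering stage one world has noise law $P_0$ and the other has $P_1$. The only other difference between $W_0$ and $W_1$ is the reward on the event in (8). Hence

$$\mathsf h^2(W_0,W_1)\le1/M+2\zeta .$$

If $n\le\frac1{112}\min\{M,e^{\alpha^2H/4096}\}$, then $n\,\mathsf h^2(W_0,W_1)\le1/16$. The idealized samples are then within $1/4$ in total variation. For large $S$, the actual samples, averaged over the permutations, are at distance less than $1/3$. No procedure can identify the world with probability $2/3$ in every instance.

**Conclusion.** The distribution $\rho$ puts mass at least $1/2$ on stage 0. There, action $i$ is optimal in world $i$, and the other action loses $\gamma^D/6\ge1/12$. A policy that is $1/50$-optimal must therefore choose action $i$ at stage 0 with probability greater than $1/2$, averaged over the seeds. This identifies the world.

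For evaluation, take the policy that always chooses action 1. Since $Q_1\ge Q_0$ everywhere, its returns in the two worlds differ by at least $\frac12\cdot\gamma^D/3\ge1/12$. An estimate accurate to $1/50$ also identifies the world. Letting $M\uparrow N(\alpha)$ completes the proof. □

### 7.3 Proof of Proposition 9

**Upper bound.** Given $|f|\le1$, we construct $g$ with

$$|Kg-(Kf)^2|\le e^{-L}\ \text{ for all }K\in\mathcal G_d,\qquad \|g\|_\infty\le\exp\left(O(L+d^{1/3}L^{2/3})\right).\tag{9}$$

For any $\alpha$-decoy, (9) gives $\alpha^2/2\le P_1g-P_0g\le2\|g\|_\infty\,\mathsf h(P_0,P_1)$, which proves (4).

The construction adds and subtracts artificial noise, as in data fission (Leiner et al., 2025), and extrapolates in the noise level, as in Cook and Stefanski (1994). A similar balance of complex-analytic estimates produces the exponent $1/3$ in population recovery (Polyanskiy et al., 2017).

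For $\operatorname{Re}w>0$, let $G_w$ denote convolution with $(2\pi w)^{-d/2}e^{-|x|^2/(2w)}$, and let $G_0$ be the identity. The $L^1$ norm of this kernel is

$$\left(\frac{|w|}{\operatorname{Re}w}\right)^{d/2}\le\exp\left(\frac{d\,(\operatorname{Im}w)^2}{4(\operatorname{Re}w)^2}\right).\tag{10}$$

Fix $z\in\mathbb R^d$. Let $A(\theta)=\mathbb E[f(z+\xi)f(z+\xi')]$, where $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\theta I_d$. The Hermite expansion gives $A(\theta)=\sum_ja_j\theta^j$ with $a_j\ge0$ and $\sum_ja_j\le1$. In particular, $A(0)=(G_1f(z))^2$. For $0\le\theta\le1$ we also have

$$A(\theta)=G_{(1+\theta)/2}\,h_\theta(z),\qquad h_\theta(y)=\mathbb E[f(y+W)f(y-W)],\quad W\sim\mathcal N\left(0,\tfrac{1-\theta}2I_d\right).$$

Put

$$\eta=\tfrac1{16}\min\{1,(L/d)^{1/3}\},\qquad I=\lceil(L+1)/\eta\rceil,\qquad J=\lceil64d\eta^2+4I+L+1\rceil .$$

First extrapolate in the correlation. Let $\theta_i=1-\eta-i\eta/I$ for $0\le i\le I$, and let $B(\theta)=\prod_i(\theta-\theta_i)/(1-\theta_i\theta)$. On the unit circle, $|B|=1$ and $|A|\le1$. The residue theorem for $A(\theta)B(0)/(\theta B(\theta))$ gives

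$$\Big|A(0)-\sum_ic_iA(\theta_i)\Big|\le|B(0)|\le e^{-L-1},\qquad c_i=-\frac{B(0)}{\theta_iB'(\theta_i)}.$$

Since $1-\theta_i\theta_j\le4\eta$, we have $|B'(\theta_i)|\ge i!\,(I-i)!/(4I)^I$. Also $|B(0)|\le\theta_i$. Hence $\sum_i|c_i|\le(8e)^I\le e^{4I}$.

Next extrapolate in the variance. By (10), the function $w\mapsto G_wh_{\theta_i}(z)$ is holomorphic and bounded by $e^{64d\eta^2}$ on $|w-1|\le8\eta$. Interpolate it at $w_j=1+j\eta/J$ for $0\le j\le J$, and evaluate at $(1+\theta_i)/2\in[1-\eta,1]$. The Lagrange coefficients $l_{ij}$ satisfy

$$\sum_j|l_{ij}|\le\sum_j\frac{(2J)^J}{j!\,(J-j)!}\le(4e)^J.$$

Hermite's remainder formula on the circle $|w-1|=8\eta$ bounds the error by

$$\tfrac87\,(2/7)^{J+1}e^{64d\eta^2}\le e^{-4I-L-1}.$$

None of the coefficients depends on $z$. The function $g=\sum_{i,j}c_i\,l_{ij}\,G_{w_j-1}h_{\theta_i}$ therefore satisfies $|G_1g-(G_1f)^2|\le2e^{-L-1}$ and $\|g\|_\infty\le e^{4I}(4e)^J$. Both $I$ and $J$ are $O(L+d^{1/3}L^{2/3})$, which proves (9).

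**Lower bound.** Consider a block of $M=\lceil e^{b^2/2}\rceil$ coordinates, and let $f$ be the product of their signs. In a block of *type A*, the mean is uniform on $\{\pm b\}^M$. In a block of *type B*, one uniformly chosen coordinate of that mean is then set to zero. With $\varphi$ the standard normal density, type B has $Kf=0$, while type A has

$$|Kf|\ge1-2M\varphi(b)/b\ge3/4 .$$

Let $P_A$ and $P_B$ be the two laws of the observation. Under $P_A$ the coordinates are independent with density $\bar\varphi(y)=\varphi(y)e^{-b^2/2}\cosh(by)$, and $dP_B/dP_A=M^{-1}\sum_j\varphi(y_j)/\bar\varphi(y_j)$. Thus

$$\chi^2(P_B,P_A)\le\frac1M\int\frac{\varphi^2}{\bar\varphi}\le\int\frac{\varphi(y)}{\cosh(by)}\,dy\le\frac2b,$$

and so $\|P_A-P_B\|_1\le2b^{-1/2}$.

Now take $k$ blocks, let $f$ be the product of all their signs, and give any remaining coordinates mean zero. Under $p_1$, choose uniformly among type patterns with an even number of B blocks. Under $p_0$, choose among those with an odd number. Given the pattern, draw the block means independently.

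Then $Kf=0$ on the support of $p_0$, and

$$\int|Kf|\,dp_1\ge2^{1-k}(3/4)^k\ge3^{-k}.$$

On the $k$ blocks, $P_1-P_0=2^{1-k}(P_A-P_B)^{\otimes k}$. Hence $\mathsf h^2(P_0,P_1)\le\|P_1-P_0\|_1\le2b^{-k/2}$, which proves (5). □
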